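\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the RAPID Conditioning Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RAPID preconditions a symmetric positive definite (SPD) matrix by alternating random rotations with sparse row corrections. Lutz, Haris, Gangrade and Saligrama proved that its Haar-mixing, block-restricted variant reaches any fixed target condition number in $O(d\log d\,\log\kappa(A_0))$ expected steps.

We give a shorter, elementary proof of their theorem, for the same parameters and with no loss in the constants. The potential is a rational function of the step size, so a crude bound on a complex disc already controls its Taylor remainder. This removes the appeal to uniform smoothness of Schatten norms. The drift bound follows from one reflection and Jensen's inequality. The proof also gives a geometric tail for the hitting time.
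\end{abstract}

\section{Introduction}

An SPD system can be made easier to solve by a congruence $A\mapsto PAP^\top$ that lowers the condition number $\kappa(A)$. Lutz, Haris, Gangrade and Saligrama \cite{LHGS} extracted from a trained transformer an iteration, RAPID, that builds $P$ from random rotations and sparse corrections. Their main theorem bounds the expected time an idealized version needs to reach a target condition number. Its proof uses the uniform smoothness theorem for Schatten norms, a conditional computation with Haar frames, and tail estimates for two weighted spectra. This raises a question:
\begin{center}
\textit{How much of this machinery does the conditioning guarantee need?}
\end{center}
We show that undergraduate linear algebra, probability and complex analysis suffice. The whole proof takes less than two pages and is given in Appendix~\ref{app:proof}.

\textbf{The resulting proof.}
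We follow the product $\tr(A^p)\tr(A^{-p})$ for an \emph{integer} $p$ of order $\log d$. This product makes sense for complex step sizes, and a correction of norm at most $1/(4p)$ can multiply its modulus by at most $4$. Cauchy's estimate turns that bound into the required second-order bound, with no second derivative computed. The first-order term is controlled by the gap between two weighted means of the spectrum. Jensen's inequality places these means near the two extreme eigenvalues.

\textbf{Contributions.}
\begin{itemize}
\item We prove the general form of the main theorem \cite[Theorem~4]{LHGS} from two short lemmas. No result of \cite{LHGS} and no Schatten-norm inequality is assumed.
\item The same argument bounds the tail of the hitting time.
\item In a separate supplement, we treat the larger step size printed in the asymptotic summary \cite[Theorem~3]{LHGS}, which the constants of the original proof do not reach.
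\end{itemize}

\section{Related Work}

\noindent\textbf{The original analysis.}
The closest work, and the only earlier proof we know of, is \cite[Appendix~C]{LHGS}. We keep its plan of weighing a first-order drift against a second-order error, and our potential is $\exp(p\Phi_p)$ for its potential $\Phi_p$. The load bound, the use of Haar symmetry to turn the drift into a nonnegative covariance, and the approach to estimating $\nu_{b,d}$ also come from that paper. Our Taylor estimate and spectral bound are proved by different methods, and the symmetry step is recast as the mean of a single vector.

\noindent\textbf{Smoothness of trace norms.}
Uniform smoothness of the Schatten classes is due to Tomczak-Jaegermann \cite{TJ}, who found the sharp constant for even exponents. Ball, Carlen and Lieb \cite{BCL} found it in general, and Huang, Niles-Weed, Tropp and Ward \cite{HNTW} applied it to products of random matrices. We need only an easy consequence of Weyl's eigenvalue inequality \cite{Weyl}, which we prove directly. Bounding Taylor coefficients by Cauchy's estimate is a classical device; see \cite{Kat} for a recent use in matrix discrepancy.

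\noindent\textbf{Conditioning by random row operations.}
Steinerberger \cite{Ste} and Shah and Detherage \cite{SD} studied walks that orthogonalize one random pair of vectors per step. Detherage and Shah \cite{DS} established the convergence rate by a potential argument. RAPID instead corrects all rows at once, with partners that depend on the matrix, and we do not use these results.

\section{The Idealized RAPID Iteration}

\noindent\textbf{Mixing and row selection.}
Let $3\le b\le d$ with $b\mid d$, and let $A_0\succ0$ be $d\times d$. At step $t$, split $[d]$ into blocks of size $b$, in a fixed or random way. Then draw a Haar matrix $Q_t\in O(d)$, independently of the blocks and of the past, and put $\widetilde A_t=Q_t^\top A_tQ_t$. Let $\sigma(i)$ minimize $(\widetilde A_t)_{ij}$ over the indices $j\ne i$ in the block of $i$, with any fixed rule for ties. The update is
\begin{equation}\label{eq:iteration}
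(R_t)_{ij}=\mathbf 1\{j=\sigma(i)\},
\qquad
A_{t+1}=(I+\alpha R_t)^\top\widetilde A_t(I+\alpha R_t).
\end{equation}
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The matrix $R_t^\top R_t$ is diagonal and counts how often each column is selected, so
\[
\|R_t\|\le r:=\sqrt{b-1}.
\]

\noindent\textbf{Parameters.}
For $U$ uniform on the sphere $S^{d-2}\subset\mathbb R^{d-1}$, set
\[
\theta=-\E\min_{1\le j\le b-1}U_j\in(0,1],
\qquad
\nu_{b,d}=\theta\sqrt{d-1}.
\]
For a target $\kappa_\star>1$, set
\[
\rho=\max\left\{1-\frac{1-\kappa_\star^{-1}}4,\ \Bigl(1+\frac{\kappa_\star-1}4\Bigr)^{-1}\right\}\in\Bigl(\frac34,1\Bigr),
\qquad
\tau=\inf\{t:\kappa(A_t)\le\kappa_\star\}.
\]

\section{Analyzing the Iteration}

\subsection{The conditioning guarantee}

\textbf{Potential and first-order expansion.}
For an integer $p\ge1$ and $A\succ0$, define
\[
\Psi(A)=\frac{\tr(A^p)\tr(A^{-p})}{d^2},
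\qquad
W(A)=\frac{A^p}{\tr(A^p)}-\frac{A^{-p}}{\tr(A^{-p})}.
\]
The potential $\Psi$ is the average of $(\lambda_j/\lambda_k)^p$ over all ordered pairs of eigenvalues. It is therefore unchanged by rotations, and $1\le\Psi(A)\le\kappa(A)^p$.

\begin{lemma}[Taylor estimate]\label{lem:taylor}
If $B\succ0$, $R$ is real with $\|R\|\le r$, and $0\le\alpha\le1/(8pr)$, then
\[
\frac{\Psi\bigl((I+\alpha R)^\top B(I+\alpha R)\bigr)}{\Psi(B)}
\le1+2p\alpha\tr\bigl(RW(B)\bigr)+128(pr\alpha)^2.
\]
\end{lemma}

\textbf{Drift of the selector.}
Until the target is reached, the linear term is negative on average.

\begin{lemma}[Drift]\label{lem:drift}
Let $A\succ0$ with $\kappa(A)\ge\kappa_\star$, and suppose $d\rho^p\le1$. Let $Q$ be Haar and let $R$ be the block row-min selector of $\widetilde A=Q^\top AQ$. Then
\[
\E\tr\bigl(RW(\widetilde A)\bigr)\le-\theta/2.
\]
\end{lemma}

\textbf{Main result.}
For small steps, the two lemmas make $\Psi$ contract in expectation until time $\tau$.

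\begin{theorem}\label{thm:main}
Take any $\kappa_\star>1$, any $\beta\ge\log(8d)/(-\log\rho)$ and any $C\ge256$. Run \eqref{eq:iteration} from any $A_0\succ0$ with
\[
\alpha=\frac{\nu_{b,d}}{C\beta(b-1)\sqrt{d-1}}.
\]
Then
\[
\E[\tau]\le2C\,\frac{\beta(b-1)(d-1)}{\nu_{b,d}^2}\,\log\kappa(A_0),
\qquad
\Prob(\tau>t)\le\bigl(\kappa(A_0)\,e^{-\alpha\theta t/2}\bigr)^{\lfloor\beta\rfloor}
\]
for all integers $t\ge0$. Moreover, $1/6\le\nu_{b,d}^2\le b-1$. In particular, the smallest allowed $\beta$ gives $\E[\tau]=O_{\kappa_\star,b}(d\log d\,\log\kappa(A_0))$.
\end{theorem}

\subsection{Comparison with the original guarantee}

\textbf{Strength.}
Theorem~\ref{thm:main} contains \cite[Theorem~4]{LHGS}, with $C_{\rm step}=C$ and $C_{\rm hit}=2C$. The original proof uses $C_{\rm step}=320$ and yields $C_{\rm hit}=2560/3$. At that step size we obtain $640$.

\textbf{What has been simplified.}
The three technical steps of the original proof are replaced as follows.
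\begin{center}
\small
\begin{tabular}{p{0.16\linewidth}p{0.40\linewidth}p{0.31\linewidth}}
\toprule
Step & In \cite{LHGS} & Here\\
\midrule
Remainder & Schatten $2$-smoothness (quoted), then second derivatives along two paths & Cauchy's estimate for one bounded scalar function\\
Drift & Conditional frame decomposition and the Dirichlet functional $S_\beta$ & The mean of the selected vector, found by a reflection\\
Spectral bound & Two thresholds and two tail estimates & One use of Jensen's inequality at each end of the spectrum\\
\bottomrule
\end{tabular}
\end{center}

\textbf{The summary version.}
The main text of \cite{LHGS} writes the update as $(I+\alpha R)\widetilde A(I+\alpha R)^\top$. Our proof covers this form too, since transposing $R$ changes neither $\|R\|$ nor $\tr(RW)$. The summary stated there, \cite[Theorem~3]{LHGS}, takes $\kappa_\star=2$ and prints the step with $C=1$ and with $\log d$ in place of $\log(8d)$. Appendix~\ref{app:printed} proves that asymptotic statement with the step as printed, for all sufficiently large $d$. We make no claim about the printed step in small dimensions. Theorem~\ref{thm:main} holds for every $d\ge3$ and does not depend on Appendix~\ref{app:printed}.

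\section{Conclusion}

The conditioning guarantee for idealized RAPID does not require the geometry of Schatten spaces. With an integer exponent the potential is holomorphic in the step size, and boundedness supplies all the smoothness that is needed. As in \cite{LHGS}, Haar mixing enters only through the drift. Our argument does not address Walsh--Hadamard mixing or the adaptive step size of the practical algorithm.

\appendix

\section{Proof of the Conditioning Guarantee}\label{app:proof}

\subsection{Taylor estimate from a bound on a disc}\label{app:taylor}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
For $M\succ0$ and any complex matrix $H$,
\begin{equation}\label{eq:crude}
\bigl|\tr\bigl((MH)^p\bigr)\bigr|\le\|H\|^p\tr(M^p).
\end{equation}
Indeed, $MH$ is similar to $M^{1/2}HM^{1/2}$, which is triangular in some orthonormal basis $(v_j)$ of $\mathbb C^d$. Its eigenvalues $v_j^*M^{1/2}HM^{1/2}v_j$ have modulus at most $\|H\|\,v_j^*Mv_j$. Since $(v_j^*Mv_j)^p\le v_j^*M^pv_j$ by Jensen's inequality, summing over $j$ gives \eqref{eq:crude}.

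For complex $z$, let $H(z)=(I+zR)(I+zR^\top)$ and
\[
F(z)=\frac{\tr\bigl((BH(z))^p\bigr)}{\tr(B^p)}\cdot
\frac{\tr\bigl((B^{-1}H(z)^{-1})^p\bigr)}{\tr(B^{-p})}
=\sum_{k\ge0}c_kz^k.
\]
By cyclicity of the trace, the ratio in the lemma is $F(\alpha)$. From $H(z)^{\pm1}=I\pm z(R+R^\top)+O(z^2)$ we read off $c_0=1$ and $c_1=2p\tr(RW(B))$.

On the disc $|z|\le1/(4pr)$, the matrix $H(z)$ is invertible and $\|H(z)^{\pm1}\|\le(1-\frac1{4p})^{-2}$. So $F$ is holomorphic there, and \eqref{eq:crude} gives $|F|\le(1-\frac1{4p})^{-4p}\le4$. By Cauchy's estimate, $|c_k|\le4(4pr)^k$. As $4pr\alpha\le1/2$,
\[
\sum_{k\ge2}|c_k|\alpha^k\le8(4pr\alpha)^2=128(pr\alpha)^2.\qedhere
\]
\end{proof}

\subsection{Drift from the mean of the selected vector}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By Haar invariance we may take $A=\operatorname{diag}(\lambda_j)$. Then $W:=W(A)=\operatorname{diag}(w_j)$, where $w_j$ is an increasing function of $\lambda_j$ and $\sum_jw_j=0$. Put $\Delta=\lambda_{\max}-\lambda_{\min}>0$. If $q_1,\dots,q_d$ are the columns of $Q$, then
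\[
\tr\bigl(RW(\widetilde A)\bigr)=\sum_i\langle Wq_i,q_{\sigma(i)}\rangle.
\]

Fix $i$ and condition on $u=q_i$. Let $a=Au-\langle Au,u\rangle u$, which is nonzero almost surely. For $j\ne i$ we have $\widetilde A_{ij}=\langle a,q_j\rangle$. Consider the reflection that fixes $u$ and $a$ and negates their orthogonal complement. It preserves the conditional law of $Q$ and does not change $\sigma(i)$. Since $q_{\sigma(i)}\perp u$, the conditional mean of $q_{\sigma(i)}$ is therefore a multiple of $a$. The vector $(\langle a,q_j\rangle/|a|)_{j\ne i}$ is uniform on $S^{d-2}$, and $\sigma(i)$ picks the least of $b-1$ given coordinates. Hence
\[
\E[q_{\sigma(i)}\mid u]=-\theta\,a/|a|.
\]
Summing over $i$ and symmetrizing $\langle Wu,a\rangle=\sum_{j,k}u_j^2u_k^2\,w_j(\lambda_j-\lambda_k)$, we get
\begin{equation}\label{eq:exact}
\E\tr\bigl(RW(\widetilde A)\bigr)
=-d\theta\sum_{j<k}(w_j-w_k)(\lambda_j-\lambda_k)\,\E\frac{u_j^2u_k^2}{|a|}.
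\end{equation}
The products $(w_j-w_k)(\lambda_j-\lambda_k)$ are nonnegative, and they sum to $d\tr(AW)$ because $\sum_jw_j=0$. For every real $c$, the vector $a$ is the projection of $(A-cI)u$ onto $u^\perp$. Taking $c=(\lambda_{\max}+\lambda_{\min})/2$ gives $|a|\le\Delta/2$. Finally, $\E u_j^2u_k^2=1/(d(d+2))$ for a uniform unit vector. Therefore
\[
\E\tr\bigl(RW(\widetilde A)\bigr)\le-\theta\,\frac{2d}{d+2}\cdot\frac{\tr(AW)}{\Delta},
\]
and it suffices to show that $\tr(AW)\ge\Delta/2$.

We have $\tr(AW)=\mu_+-\mu_-$, where $\mu_\pm$ is the mean of the $\lambda_j$ under the weights $\lambda_j^{\pm p}/\tr(A^{\pm p})$. Jensen's inequality for the convex function $x^{\mp p}$ gives
\begin{equation}\label{eq:jensen}
\mu_\pm^{\mp p}\le\frac d{\tr(A^{\pm p})},
\qquad\text{so}\qquad
\mu_+\ge d^{-1/p}\lambda_{\max},
\quad
\mu_-\le d^{1/p}\lambda_{\min}.
\end{equation}
Since $d^{-1/p}\ge\rho$ and $\kappa(A)\ge\kappa_\star$, the two terms in the definition of $\rho$ give
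\[
\mu_+\ge\rho\lambda_{\max}\ge\lambda_{\max}-\Delta/4,
\qquad
\mu_-\le\lambda_{\min}/\rho\le\lambda_{\min}+\Delta/4.
\]
Thus $\mu_+-\mu_-\ge\Delta/2$.
\end{proof}

\subsection{Bounding the hitting time}\label{app:hitting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=\lfloor\beta\rfloor$. Then $d\rho^p\le d\rho^{\beta-1}\le\frac18\cdot\frac43<1$, which also forces $p\ge1$. The step satisfies $\alpha\le\theta/(256pr^2)\le1/(8pr)$, so every $A_t$ is positive definite. Write $\Psi_t=\Psi(A_t)$, and let $\mathcal F_t$ be the history before step $t$. On $\{\tau>t\}$, Lemmas~\ref{lem:taylor} and~\ref{lem:drift} give
\begin{equation}\label{eq:contraction}
\E[\Psi_{t+1}/\Psi_t\mid\mathcal F_t]\le1-p\alpha\theta+128(pr\alpha)^2\le1-\delta,
\qquad
\delta:=p\alpha\theta/2.
\end{equation}
Apply $\log x\le x-1$ and sum over $t<T$. Since $1\le\Psi\le\kappa^p$,
\[
\delta\sum_{t<T}\Prob(\tau>t)\le\log\Psi_0-\E\log\Psi_{T\wedge\tau}\le p\log\kappa(A_0).
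\]
Letting $T\to\infty$ gives $\E[\tau]\le2\log\kappa(A_0)/(\alpha\theta)$, which is the stated bound. Iterating \eqref{eq:contraction} instead gives the tail bound:
\[
\Prob(\tau>t)\le\E[\Psi_t\mathbf 1\{\tau>t\}]\le e^{-\delta t}\kappa(A_0)^p.
\]

For the bounds on $\nu_{b,d}^2=(d-1)\theta^2$, note that $\theta^2\le\E\sum_{j\le b-1}U_j^2=(b-1)/(d-1)$. In the other direction, $\theta\ge\frac12\E|U_1-U_2|=\E|U_1|/\sqrt2$. H\"older's inequality and $\E U_1^4\le3/(d-1)^2$ give $(\E|U_1|)^2\ge(\E U_1^2)^3/\E U_1^4\ge1/(3(d-1))$.
\end{proof}

\section{Supplement: The Step Size in the Summary Version}\label{app:printed}

For large $d$, the constants in both lemmas improve enough to allow the step printed in \cite[Theorem~3]{LHGS}.

\begin{proposition}
Let $\kappa_\star=2$, $\beta_*=\log d/\log(8/7)$ and $\alpha=\nu_{b,d}/(\beta_*(b-1)\sqrt{d-1})$. For all $d$ above a universal constant and all $A_0\succ0$,
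\[
\E[\tau]\le12\beta_*(b-1)(d-1)\log\kappa(A_0).
\]
For $b=O(\log d)$, this is $O(d\log^2d\,\log\kappa(A_0))$.
\end{proposition}

\begin{proof}
Take $p=\lceil3\log d\rceil$, so that $p/\beta_*\to3\log(8/7)<0.41$. Below, $o(1)$ refers to $d\to\infty$, uniformly in $b$ and in $A$ with $\kappa(A)\ge2$. Since $\theta\le r/\sqrt{d-1}$, we have $pr\alpha=(p/\beta_*)\theta/r=o(1)$.

\emph{The remainder.}
The numerator of $F$ contains $4p$ factors $(I+zR)^{\pm1}$ or $(I+zR^\top)^{\pm1}$, of which $2p$ are inverses. Expanding them writes $c_2$ as a sum of $\binom{4p}2+2p=8p^2$ terms. In each term, both traces have the form $\tr(M^kXM^{p-k}Y)$ with $M=B^{\pm1}$ and $0\le k\le p$. The norms of the inserted matrices have product at most $r^2$. In an orthonormal basis where $M=\operatorname{diag}(m_i)$, the AM--GM and Cauchy--Schwarz inequalities give
\[
|\tr(M^kXM^{p-k}Y)|
\le\sum_{i,j}\Bigl(\frac kp\,m_i^p+\frac{p-k}p\,m_j^p\Bigr)|X_{ij}||Y_{ji}|
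\le\|X\|\|Y\|\tr(M^p).
\]
Hence $|c_2|\le8p^2r^2$. The higher terms of $F(\alpha)$ total $O((pr\alpha)^3)$ by Cauchy's estimate. So the constant $128$ in Lemma~\ref{lem:taylor} becomes $8+o(1)$.

\emph{The drift.}
Scale $A$ so that $\lambda_{\max}=1$, and put $D=\mu_+-\mu_-$ and $c=(\mu_++\mu_-)/2$. By \eqref{eq:jensen},
\[
D\ge e^{-1/3}-\tfrac12e^{1/3}>0.01,
\qquad
\frac1d\sum_l(\lambda_l/\mu_\pm)^{\pm p}\le1.
\]
By Markov's inequality, at most $2de^{-\sqrt p}$ eigenvalues lie outside $[e^{-1/\sqrt p}\mu_-,\,e^{1/\sqrt p}\mu_+]$. Thus $\frac1d\sum_l(\lambda_l-c)^2\le D^2/4+o(1)$.

For $j\ne k$, let $\E_{jk}$ denote expectation under the probability density on the sphere proportional to $u_j^2u_k^2$. Then $\E_{jk}u_l^2$ equals $3/(d+4)$ for $l\in\{j,k\}$ and $1/(d+4)$ otherwise. From $|a|\le|(A-cI)u|$ we get $\E_{jk}|a|^2\le D^2/4+o(1)$. By Jensen's inequality,
\[
\E\frac{u_j^2u_k^2}{|a|}\ge\frac{\E u_j^2u_k^2}{(\E_{jk}|a|^2)^{1/2}}\ge\frac{2-o(1)}{d(d+2)D}.
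\]
Since $\tr(AW)=D$, identity \eqref{eq:exact} now gives $\E\tr(RW(\widetilde A))\le-(2-o(1))\theta$.

\emph{Combining the two.}
We have $(pr\alpha)^2=p\alpha\theta\cdot p/\beta_*$. On $\{\tau>t\}$ it follows that, for large $d$,
\[
\E[\Psi_{t+1}/\Psi_t\mid\mathcal F_t]\le1-p\alpha\theta\bigl(4-8p/\beta_*-o(1)\bigr)\le1-p\alpha\theta/2.
\]
This is the contraction in \eqref{eq:contraction}. As in Appendix~\ref{app:hitting}, $\E[\tau]\le2\log\kappa(A_0)/(\alpha\theta)$, and $\nu_{b,d}^2\ge1/6$ gives the claim.
\end{proof}

\end{document}
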